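# How Small Can a Diffusion Shift Be? Minimax Rates for Disentangling Latent SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two diagonal diffusion regimes with distinct variance ratios are known to identify the coordinates of a latent stochastic differential equation (SDE) under unknown nonlinear mixing. We determine how much data this takes. Suppose that the mixing has smoothness $s\ge2$, the ratios are $\delta$ apart, and each regime supplies $n$ independent transitions at lag at most $1/n$. In dimension $d\ge3$, the minimax value of one minus the mean correlation coefficient has order

$$
n^{-\frac{2s}{2s+d-2}}+\min\Big\{1,\ \delta^{-2}\Big(n^{-1}+n^{-\frac{8(s-1)}{4(s-1)+d}}\Big)\Big\}.
$$

For $d=2$, the first term becomes $(\log n)/n$. The last exponent has no counterpart under linear mixing. It comes from ripples in the mixing map that are too fine to detect, yet imitate a rotation of the latent axes. For $C^2$ mixing and $d\ge5$, these raise the sample size needed to use a gap $\delta$ from $\delta^{-2}$ to $\delta^{-1-d/4}$. A two-stage estimator attains the bound without knowing the drift or the gap.

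## 1 Introduction

An identifiability theorem in causal representation learning says that the law of the observations determines the latent variables. Wang et al. [1] proved such a theorem for additive-noise SDEs seen through an unknown $C^2$ diffeomorphism. Two regimes suffice if their diffusion covariances are diagonal and no two coordinates have the same variance ratio.

**Motivation.** Distinctness of the ratios is a generic condition, and the theorem treats every positive gap alike. A finite sample cannot. The experiments in [1] compare well-separated ratios with exactly equal ones, which leaves two questions. How accurately can any method recover the coordinates? And how small can the gap become before recovery is impossible?

**Challenges.** Short increments measure a quadratic function of the mixing Jacobian. Recovering the map itself involves an integration that averages out noise, so a sharp analysis needs a negative Sobolev norm. Errors in the estimated map also bias the covariance comparison, and a small gap amplifies the bias. To prove that this is unavoidable, one must construct two families of diffeomorphisms with different latent axes whose increment distributions nearly agree in both regimes at once.

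**Contributions.** ① We prove minimax lower bounds for the model of [1], for every $d\ge2$ and $s\ge2$. ② We show that the smallest usable gap has the parametric order $n^{-1/2}$ exactly when $s\ge1+d/4$, and we find its order otherwise. ③ We give an estimator that matches the bounds up to constants, jointly in $n$ and $\delta$.

## 2 Problem setup and target

In regime $e\in\{1,2\}$, the latent and observed states in $\mathbb R^d$ satisfy

$$
dz_t=f(z_t)\,dt+\Sigma_e^{1/2}\,dW_t,\qquad x_t=g(z_t),
$$

with $\Sigma_e$ diagonal. After rescaling the latent coordinates, $\Sigma_1=I$, and $\Sigma_2=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ lists the variance ratios. We observe $n$ pairs $(x_0,x_\Delta)$ from each regime, all independent. The target is $h=g^{-1}$.

Let $U=(-2,2)^d$ and $U_0=(-1,1)^d$. We measure accuracy by the mean correlation coefficient (MCC) used in [1], computed under the uniform law on $U_0$. Write $h^\circ$ for $h$ with each component standardized under this law. The loss is

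$$
\ell(h',h)^2:=1-\operatorname{MCC}(h',h)=\frac1{2d}\min_\Pi\mathbb E\,|h'^\circ-\Pi h^\circ|^2,
$$

where $\Pi$ ranges over signed permutation matrices. Thus $\ell$ satisfies the triangle inequality and ignores permutations, scalings and shifts.

## 3 Minimax theory

### 3.1 Linear mixing

We first record the linear case as a benchmark.

**Assumptions.** Fix $d\ge2$ and $s\ge2$, put $\alpha=s-1$, and let $M$ be a sufficiently large constant.

> **(A1) Mixing.** The map $h$ is a diffeomorphism of $\mathbb R^d$, and $|h(0)|$, $\|Dh\|_{C^\alpha}$ and $\|(Dh)^{-1}\|_\infty$ are at most $M$.
>
> **(A2) Drift.** The drift is continuous and $|f(z)|\le M(1+|z|)$.
>
> **(A3) Separation.** We have $\lambda_i\in[1/M,M]$ and $|\lambda_i-\lambda_j|\ge\delta$ for $i\ne j$.
>
> **(A4) Coverage.** In regime $e$, the starting point $x_0$ has a density $\pi_e$ on $U$, with $\pi_e\ge1/M$ and $\|\pi_e\|_{C^\alpha(U)}\le M$.

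The case $s=2$ is a quantitative form of the smoothness assumed in [1]. Define

$$
\mathfrak R=\inf_{\hat h}\ \sup_{\text{(A1)–(A4)}}\mathbb E\,\ell(\hat h,h)^2 .
$$

Throughout, $n\ge n_0$ and $0<\delta\le\delta_0$. These thresholds, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,s,M$.

**Proposition 3.1 (Linear benchmark).** *If $h$ is known to be linear and $\Delta\le1/n$, the minimax risk has order $\min\{1,(n\delta^2)^{-1}\}$.*

This is the classical behaviour of identification by changing variances [2, 3]. The covariances can be estimated within $n^{-1/2}$, and the eigenvector error is that quantity divided by the gap.

### 3.2 General mixing

Set

$$
\varepsilon_n=\begin{cases}\sqrt{(\log n)/n},&d=2,\\ n^{-s/(2s+d-2)},&d\ge3,\end{cases}
\qquad
\rho_n=n^{-1/2}+n^{-4\alpha/(4\alpha+d)}.
$$

**Theorem 3.2 (Lower bounds).** *The following hold even if the learner knows that $f=0$ and that $x_0$ is uniform on $U$.*

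*(a) For every $\Delta>0$, we have $\mathfrak R\gtrsim\varepsilon_n^2+\min\{1,(n\delta^2)^{-1}\}$.*

*(b) For $\Delta\le1/n$, we have $\mathfrak R\gtrsim\varepsilon_n^2+\min\{1,\rho_n^2/\delta^2\}$.*

**Proof sketch.** Complete proofs are in Appendix A. One transition carries information $O(\|Dv\|_2^2)$ about a perturbation $v$ of $h$. Together with Proposition 3.1, this gives (a).

For (b), each regime is blind to a group of rotations of the Jacobian. The two groups differ, and a commutator of two rotations of size $\tau$ changes a variance ratio by order $\tau^2$. This turns two nearly tied axes by order $\tau^2/\delta$. We cancel the change exactly with a signed distribution of Jacobians. We then reproduce any fixed number of its moments with a random diffeomorphism. The resulting models can be distinguished only through rare pairs of nearby starting points.

**Theorem 3.3 (Matching upper bound).** *For $\Delta\le1/n$, an estimator that does not depend on $f$ or $\delta$ has risk $O(\varepsilon_n^2+\min\{1,\rho_n^2/\delta^2\})$. Hence*

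$$
\mathfrak R\asymp\varepsilon_n^2+\min\{1,\rho_n^2/\delta^2\}.
$$

For a fixed gap the rate is $\varepsilon_n^2$. This is faster than the rate $n^{-2s/(2s+d)}$ for supervised regression of $h$ with a fixed level of label noise.

**Corollary 3.4 (Smallest usable gap).** *Let $\Delta\le1/n$. Uniformly consistent recovery with gaps $\delta_n$ is possible if and only if $\delta_n/\rho_n\to\infty$, that is,*

$$
n\,\delta_n^{\max\{2,\ 1+d/(4\alpha)\}}\to\infty.
$$

*The minimax root mean square error for the sorted variance ratios has order $\rho_n$.*

For example, with $C^2$ mixing in dimension ten, the critical sample size is $\delta^{-7/2}$.

## 4 Two-stage estimation

Stage 1 recovers $h$ up to a rigid motion, and Stage 2 finds the rotation. Each uses half of the sample.

### 4.1 Observable moments

The scaled increment $w=(x_\Delta-x_0)/\sqrt\Delta$ has conditional second moment close to $a_e(x_0)$, where

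$$
a_e=(Dh)^{-1}\Sigma_e(Dh)^{-\top}.
$$

Put $\mu=(\pi_e,\pi_ea_e)_{e=1,2}$, a vector-valued function with bounded $C^\alpha(U)$ norm. The $i$th observations of the two regimes define a vector-valued measure $Z_i$ on $U$. Its $e$th component places mass $(1,ww^\top)$ at the corresponding starting point, if that point lies in $U$.

Let $P_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on the partition of $U$ into $2^{jd}$ equal cubes. It acts on measures through its kernel. Let $\|\cdot\|_-$ be the norm dual to $H^1(U)$.

### 4.2 Stage 1: fitting in a weak norm

Choose $2^J\asymp n^{1/(2\alpha+d)}$ and put $r_n=2^{-J\alpha}$. Let $\hat\mu=P_J\bar Z$, where $\bar Z$ is the average over the first half of the sample. Choose parameters $(\tilde h,\tilde\Lambda,\tilde\pi_1,\tilde\pi_2)$ satisfying the assumptions with $\delta=0$, whose moment function $\tilde\mu$ minimizes

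$$
\frac{\|\tilde\mu-\hat\mu\|_-}{\varepsilon_n}+\frac{\|\tilde\mu-\hat\mu\|_8}{r_n}
$$

to within one. Restricting to a countable dense family makes this choice measurable. We will show that $\tilde h$ is close to $Rh$ plus a constant, for some orthogonal $R$.

### 4.3 Stage 2: debiasing the covariance

The columns of $R$ are eigenvectors of $\Gamma=R\Lambda R^\top$. With $\zeta=\mu-\tilde\mu$, Appendix A.4 derives an expansion

$$
\Gamma=\tilde\Lambda+L_1(\zeta)+L_2(\zeta,\zeta)+L_3(\zeta,\zeta,\zeta)+O(\|\zeta\|_8^4),\tag{1}
$$

whose multilinear forms are known after Stage 1. We truncate these forms and estimate them by U-statistics on the second half of the sample. This gives a symmetric matrix $\hat\Gamma$ with orthogonal eigenvector matrix $\hat R$. The estimator is $\hat h=\hat R^\top\tilde h$.

## 5 Related work

The closest work is [1], which proves identifiability but gives no rates. Later work studies identifiability of SDEs from time marginals [4]. Local covariances were used as a metric for nonlinear source separation in [5, 6]. Buchholz and Schölkopf [7] used geometric rigidity to prove robustness of representation learning. Minimax rates for a directly observed scalar diffusion coefficient appear in [8]. We know of no earlier minimax rate for the present problem.

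The exponent in $\rho_n$ is familiar from integral functionals [9, 10]. Our cubic truncation follows ideas from [11, 12]. Lower bounds by comparing two mixtures, and by matching moments, are established techniques [13, 14]. The planar logarithm has an analogue in estimation from relative measurements [15].

Changing a metric at second order through fine oscillations goes back to Nash [16], and we also use John's ultrahyperbolic identity [17]. The new step is to hide such a change from two Gaussian regimes simultaneously while keeping the perturbation a gradient field.

## 6 Discussion and limitations

The separation condition of [1] has a sharp finite-sample form, $\delta\gg\rho_n$. When $s<1+d/4$, unknown nonlinear mixing makes this requirement polynomially more demanding than linear mixing does.

The matching bounds concern independent pairs at small lag. Theorem 3.2(a) holds at every lag, but we do not claim that it is sharp at large lags. Longer trajectories provide several increments near one point, so the proof of part (b) does not cover them. We do not estimate the drift graph. Our estimator establishes attainability, and we make no claim about its running time.

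## References

[1] Y. Wang, W. Wang, H. Li, M. Gong, K. Zhang. Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.

[2] D.-T. Pham, J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 2001.

[3] D. Lewis. Robust inference in models identified via heteroskedasticity. *Rev. Econ. Stat.*, 2022.

[4] On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

[5] A. Singer, R. Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.*, 2008.

[6] D. Levin. Using state space differential geometry for nonlinear blind source separation. arXiv:cs/0612096.

[7] S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

[8] M. Hoffmann. $L_p$ estimation of the diffusion coefficient. *Bernoulli*, 1999.

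[9] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.

[10] L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[11] G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.

[12] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[13] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.

[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[15] P. Barooah, J. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Syst. Mag.*, 2007.

[16] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

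[17] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 1938.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] B. Dacorogna. *Direct Methods in the Calculus of Variations*, 2nd ed., Chapter 5. Springer, 2008.

[20] M. Costabel, A. McIntosh. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.*, 2010.

[21] G. Friesecke, R. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 2002.

[22] S. Conti, B. Schweizer. Rigidity and Gamma convergence for solid-solid phase transitions with SO(2) invariance. *Comm. Pure Appl. Math.*, 2006.

## A Deferred technical material

### A.1 Auxiliary lemmas

Write $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products, and total variation is at most $\mathsf H$. We use two standard facts.

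- **Le Cam's bound [18].** If two priors have supports $\varrho$ apart in $\ell$, and their data laws are within $1/2$ in total variation, then the minimax risk is $\gtrsim\varrho^2$.
- **Davis–Kahan.** If a symmetric matrix has $\delta$-separated eigenvalues, a symmetric perturbation of norm $\kappa$ moves its unit eigenvectors by $O(\kappa/\delta)$, up to sign.

Under (A1)–(A2), $g$ has bounded first and second derivatives. For $\Delta\le1$ and $x_0=x\in U$, the integrated drift is $O(\Delta)$ in every $L^p$. Taylor's formula therefore gives

$$
w=(Dh(x))^{-1}\xi+O_{L^p}(\sqrt\Delta),\qquad \xi\sim N(0,\Sigma_e),\quad p<\infty.\tag{2}
$$

**Lemma A.1 (Information in one transition).** *Let $f=0$. Suppose $h_\vartheta=h+\vartheta v$, $0\le\vartheta\le1$, are uniformly bi-Lipschitz $C^2$ diffeomorphisms. Compare one transition under $h_0$ and $h_1$, with the same $\Sigma_e$.*

*(i) If $x_0$ is uniform on $U$ and $v$ has compact support, then $\mathsf H^2\lesssim\|Dv\|_2^2$.*

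*(ii) If $x_0=x$ is fixed, $v(x)=0$ and $Dv(x)=0$, then $\mathsf H^2\lesssim\Delta\|D^2v\|_\infty^2$.*

*Proof.* It suffices to bound the Fisher information uniformly in $\vartheta$. The latent increment $\eta=h_\vartheta(x_\Delta)-h_\vartheta(x_0)$ has law $N(0,\Delta\Sigma_e)$ and is independent of $x_0$. The score is

$$
-\eta^\top(\Delta\Sigma_e)^{-1}\big(v(x_\Delta)-v(x_0)\big)+\operatorname{tr}\big((Dh_\vartheta)^{-1}Dv\big)(x_\Delta).
$$

In (i), both latent endpoints have bounded densities. With $V=v\circ h_\vartheta^{-1}$, we have $\int|V(z+\eta)-V(z)|^2dz\le|\eta|^2\|DV\|_2^2$. The information is thus $\lesssim(\Delta^{-2}\mathbb E|\eta|^4+1)\|Dv\|_2^2$. In (ii), the score is $O\big(\|D^2v\|_\infty(|\eta|^3/\Delta+|\eta|)\big)$. ∎

For the gap bounds, fix

$$
\Theta=\operatorname{diag}(1,1,2,3,\dots,d-1)+\delta(e_1e_2^\top+e_2e_1^\top),
$$

keeping only the first $2\times2$ block when $d=2$. The vectors $v_\pm=(e_1\pm e_2)/\sqrt2$ are eigenvectors with eigenvalues $1\pm\delta$.

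**Lemma A.2 (Turning the axes).** *Let $\kappa/\delta>0$ be sufficiently small. Suppose $\Theta'$ is symmetric and*

$$
|\Theta'-\Theta|\le3\kappa,\qquad v_-^\top(\Theta'-\Theta)v_+\ge\kappa/3.
$$

*Then both spectra satisfy (A3). If $R,R'$ are orthogonal and $R\Theta R^\top$, $R'\Theta'R'^\top$ are diagonal, then $\ell(R,R')\gtrsim\kappa/\delta$.*

*Proof.* The gaps of $\Theta$ are at least $2\delta$, so Weyl's inequality gives the first claim. Let $(\lambda',v')$ be the eigenpair of $\Theta'$ with $|v'-v_+|\lesssim\kappa/\delta$. Then

$$
(\lambda'-1+\delta)\,v_-^\top v'=v_-^\top(\Theta'-\Theta)v'\ge\kappa/4,
$$

so $v_-^\top v'\ge\kappa/(12\delta)$. Hence $v'$ is at distance $\gtrsim\kappa/\delta$ from every unit eigenvector of $\Theta$. On $U_0$, the correlation of two unit linear forms is their inner product, which gives the claim. ∎

A *bump field* is constructed as follows. Take a unit-intensity Poisson process on $\mathbb R^d$. Mark its points independently with elements of a finite list of smooth maps $\phi:\mathbb R^d\to\mathbb R^d$, compactly supported in the open unit ball. Keep the points that have no other point within distance $2$, as in Matérn's hard-core process, and set

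$$
V(x)=\sum_{p\text{ kept}}\phi_p(x-p).
$$

The summands have disjoint supports, so each derivative of $V$ has a deterministic bound. The field is stationary and $\mathbb E\,DV=0$. Its restrictions to sets at mutual distance greater than $6$ are independent.

**Lemma A.3 (Prescribing Jacobian moments).** *For every $N$ there are a bump field $V_0$ and $c_N>0$ with the following property. Let $\mathcal M$ be a linear functional on polynomials of degree at most $N$ in a $d\times d$ matrix. Suppose that $\mathcal M1=1$, that $\mathcal M$ annihilates all minors of orders $1$ to $N$, and that $\mathcal M$ is within $c_N$ of $\Phi\mapsto\mathbb E\Phi(DV_0(0))$. Then there is a bump field $V_1$, using the same list, such that $\mathcal M\Phi=\mathbb E\Phi(DV_1(0))$ for all these polynomials.*

*Proof.* For the field with the single mark $\phi$, the Mecke formula gives the functional

$$
\mathcal M_\phi\Phi=\Phi(0)+e^{-\operatorname{vol}B(0,2)}\int[\Phi(D\phi)-\Phi(0)].
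$$

Random marks give convex combinations of these functionals.

We use the characterization of null Lagrangians [19]: the identity $\int[\Phi(A+D\phi)-\Phi(A)]=0$ holds for all matrices $A$ and all smooth compactly supported $\phi$ if and only if $\Phi$ is a constant plus a linear combination of minors. In particular, every $\mathcal M_\phi$ annihilates the minors.

Conversely, suppose every $\mathcal M_\phi$ annihilates $\Phi$. Taking $\phi=0$ gives $\Phi(0)=0$, so $\int\Phi(D\phi)=0$ for all $\phi$. Apply this to a map whose Jacobian equals $A$ on a small ball, and to its perturbations inside that ball. Subtracting and rescaling gives the identity above. Thus $\Phi$ is a linear combination of minors.

By duality, the $\mathcal M_\phi$ span the annihilator of the minors. Choose a basis among them, and let $V_0$ use the corresponding marks with equal probabilities. A nearby $\mathcal M$ has positive coordinates in this basis, and they sum to $\mathcal M1=1$. Use them as the mark probabilities of $V_1$. ∎

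For the upper bound, fix a ball $B$ and a probability density $\chi\in C_c^\infty(B)$. Write $\overline F=\int\chi F$.

**Lemma A.4 (Korn inequalities).** *There is a linear operator $\mathcal K$ from symmetric matrix fields to matrix fields, bounded on $L^p(B)$ for $1<p<\infty$, with $\overline{\mathcal KS}=\overline S$. If $u$ is $C^1$ on the closed ball and $\overline{Du}$ is symmetric, then*

$$
Du=\mathcal K(\operatorname{sym}Du),\qquad
\|u-\overline u\|_{L^2(B)}\lesssim\|\operatorname{sym}Du\|_{H^{-1}(B)}.
$$

*Proof.* The regularized Poincaré operator $\mathcal P$ of [20] satisfies $\mathcal P\nabla v=v-\overline v$. It is bounded from $W^{m,p}(B)$ to $W^{m+1,p}(B)$ for all integers $m$ and $1<p<\infty$. Define

$$
\omega_{ij}=\mathcal P\big[(\partial_jS_{ik}-\partial_iS_{jk})_k\big],\qquad
\mathcal KS=S+\omega-\overline\omega.
$$

This operator is bounded on $L^p$ and on $H^{-1}$. For $S=\operatorname{sym}Du$, the bracket is the gradient of $\frac12(\partial_ju_i-\partial_iu_j)$, a function with weighted mean zero. Hence $\mathcal KS=Du$. Finally, $u-\overline u=\mathcal P\mathcal KS$, row by row. ∎

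### A.2 Proofs of Proposition 3.1 and Theorem 3.2(a)

In all lower bounds, $f=0$ and $x_0$ is uniform on $U$.

**Step 1: The linear case.** Increasing $\delta$ shrinks the model class, so we may assume $\delta\ge n^{-1/2}$. Apply Lemma A.2 with $\Theta'=\Theta+\kappa e_1e_1^\top$ and $\kappa=cn^{-1/2}$. Compare $(h,\Lambda)=(R,R\Theta R^\top)$ with $(R',R'\Theta'R'^\top)$.

The first regimes agree. In the second, $w$ is Gaussian with covariance $\Theta$ or $\Theta'$. Thus $\mathsf H^2\lesssim c^2$ for the whole sample, at any lag. For small $c$, Le Cam's bound gives risk $\gtrsim\min\{1,(n\delta^2)^{-1}\}$.

For the upper bound, the matrices $a_e$ are constant. By (2), sample second moments over pairs starting in $U$ estimate them within $O(n^{-1/2})$ in root mean square. Clip their eigenvalues to the admissible range, whiten with the first, diagonalize the second, and apply Davis–Kahan.

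**Step 2: The term $\varepsilon_n^2$.** Fix an admissible $\Lambda$. Take compactly supported orthonormal wavelets $\psi_{jk}=2^{jd/2}\psi(2^j\cdot-k)$ of class $C^{\lceil s\rceil}$, orthogonal to affine functions. Retain those supported in $U_0$. There are $\asymp2^{jd}$ at each level $j\ge j_0$. For signs $\theta_{jk}$, put

$$
h_\theta(x)=x+u_\theta(x)e_1,\qquad
u_\theta=\frac c{\sqrt n}\sum_{j=j_0}^J2^{-j}\sum_k\theta_{jk}\psi_{jk}.
$$

Since $\|u_\theta\|_{C^s}\lesssim cn^{-1/2}2^{J(\alpha+d/2)}\lesssim c$, assumption (A1) holds for small $c$.

The optimal signed permutation between two such maps is the identity. Moreover, $x_1+u_\theta$ is recovered from its standardization by the map $v\mapsto v\|x_1\|_2^2/\langle v,x_1\rangle$, which is Lipschitz near $x_1^\circ$. Hence

$$
\ell(h_\theta,h_{\theta'})^2\gtrsim\frac{c^2}{n}\sum_{j,k}4^{-j}\mathbf 1\{\theta_{jk}\ne\theta'_{jk}\}.
$$

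By Lemma A.1(i), flipping one sign changes the sample law by $\mathsf H^2\lesssim c^2$. Decode any estimator to a nearest $h_\theta$ and test each sign separately, as in Assouad's lemma [18]. This gives

$$
\mathfrak R\gtrsim\frac1n\sum_{j=j_0}^J2^{j(d-2)}\asymp\varepsilon_n^2.\qquad∎
$$

### A.3 Proof of Theorem 3.2(b)

**Step 0: Parameters.** If $d\le4\alpha$, then $\rho_n\asymp n^{-1/2}$ and part (a) suffices. Assume $d>4\alpha$, so $d\ge5$. Set

$$
b=n^{-2/(4\alpha+d)},\qquad t=c_2b^\alpha,\qquad\tau=c_1t.
$$

Fix $N\ge2$ with $nb^{2\alpha N}\to0$, and take $V_0$ from Lemma A.3. We choose the small constants $c_1$ and $c_2$ below. Since $\rho_n\asymp b^{2\alpha}$, we may assume $\delta\ge b^{2\alpha}$.

**Step 1: Two rotations change a variance ratio.** Let $q_\Sigma(H)$ denote the density of $H^{-1}\xi$, where $\xi\sim N(0,\Sigma)$. Put

$$
K=e_1e_3^\top-e_3e_1^\top,\qquad O_1=e^{\tau K},\qquad O_2=e^{\tau K\Theta^{-1}}.
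$$

Then $O_1O_1^\top=I$ and $O_2\Theta O_2^\top=\Theta$. Consequently $q_I(O_1H)=q_I(H)$ and $q_\Theta(O_2H)=q_\Theta(H)$. Define

$$
T_1=O_1^{-1},\quad T_2=O_2T_1,\quad T_3=O_1T_2,\qquad
\Theta'=T_3^{-1}\Theta T_3^{-\top}.
$$

The two invariances give

$$
\begin{aligned}
q_I(T_1H)-q_I(T_2H)+q_I(T_3H)&=q_I(H),\\
q_\Theta(T_1H)-q_\Theta(T_2H)+q_\Theta(T_3H)&=q_{\Theta'}(H).
\end{aligned}\tag{3}
$$

We have $\Theta'=C\Theta C^\top$ for the commutator

$$
C=O_1O_2^{-1}O_1^{-1}O_2=I-\tau^2[K,K\Theta^{-1}]+O(\tau^3).
$$

At $\delta=0$, the bracket equals $\frac12(e_3e_3^\top-e_1e_1^\top)$. Therefore

$$
\Theta'-\Theta=\tau^2(e_1e_1^\top-2e_3e_3^\top)+O(\tau^3+\tau^2\delta).\tag{4}
$$

Lemma A.2 applies with $\kappa=\tau^2$.

**Step 2: Correcting the minors.** The signed combination in (3) need not satisfy the constraints in Lemma A.3. We repair this without changing (3).

Let $y$ range over matrices supported on rows $1$ and $3$. The invertible matrices $I+y$ form a group containing $T_1,T_2,T_3$. For $i<j$, let

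$$
m_{ij}(y)=y_{1i}y_{3j}-y_{1j}y_{3i},\qquad\Omega_{ij}=m_{ij}(\partial_y).
$$

For smooth functions of $T$ in this group, define

$$
\mathcal L\Phi=\Phi(T_1)-\Phi(T_2)+\Phi(T_3)
+\sum_{i<j}\beta_{ij}\,\Omega_{ij}\big[\Phi((I+y)^{-1})\big]_{y=0}.
$$

Each $\Omega_{ij}$ annihilates $y\mapsto\exp(\mathrm i\,\eta^\top(I+y)\xi)$ for all vectors $\eta,\xi$. By characteristic functions, it annihilates $q_\Sigma((I+y)^{-1}H)$, the density of $H^{-1}(I+y)\xi$. Hence, for every choice of $\beta$,

$$
\mathcal L[q_I(TH)]=q_I(H),\qquad
\mathcal L[q_\Theta(TH)]=q_{\Theta'}(H).\tag{5}
$$

We have $\mathcal L1=1$, and the mean of $T$ is

$$
T_*:=\mathcal L[T]=I+(O_1-I)(O_2-I)O_1^{-1}+O(|\beta|),
$$

where the last term is linear in $\beta$. Also $(I+y)^{-1}-I=-y+O(|y|^2)$, and $\Omega_{ij}m_{kl}$ equals $2$ if $(i,j)=(k,l)$ and $0$ otherwise. Thus

$$
\mathcal L[m_{ij}(T-T_*)]
=2\beta_{ij}+\sum_{k=1}^3(-1)^{k+1}m_{ij}(T_k-I)-m_{ij}(T_*-I).
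$$

The sum is $O(\tau^2)$, and the last term is quadratic in $T_*-I=O(\tau^2+|\beta|)$. By the contraction principle, some $\beta=O(\tau^2)$ makes all these expressions zero. Fix this $\beta$, so that $T_*=I+O(\tau^2)$.

The matrix $T-T_*$ has only two nonzero rows, so $\mathcal L$ now annihilates all its minors. A minor of $A+Y$ equals the corresponding minor of $A$ plus a linear combination of minors of $Y$. Writing $\wedge^k$ for the matrix of $k\times k$ minors, we obtain

$$
\mathcal L[\wedge^kT]=\wedge^kT_*\qquad(1\le k\le d).\tag{6}
$$

**Step 3: Replacing the signed distribution by a random field.** Let $G=DV_0(0)$. Define $G'$ by $T(I+tG)=T_*(I+tG')$, that is,

$$
G'=G+t^{-1}(T_*^{-1}T-I)(I+tG).
$$

Put $\mathcal M\Phi=\mathbb E\,\mathcal L[\Phi(G')]$. At $T\in\{I,T_1,T_2,T_3\}$ we have $G'=G+O(c_1)$. The first and second $y$-derivatives of $G'$ are $O(1/t)$, while $\beta=O(c_1^2t^2)$. Hence

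$$
|\mathcal M\Phi-\mathbb E\Phi(G)|\lesssim c_1\|\Phi\|_{C^2},\tag{7}
$$

where the norm is taken on a fixed ball of matrices.

The minors of $G$ have mean zero. By (6) and the Cauchy–Binet formula,

$$
\mathbb E\,\mathcal L[\wedge^k(I+tG')]
=(\wedge^kT_*)^{-1}\,\mathcal L[\wedge^kT]\;\mathbb E[\wedge^k(I+tG)]=I.
$$

Every minor of $G'$ is an affine function of the minors of $I+tG'$ and vanishes at $G'=0$. So $\mathcal M$ annihilates all minors. For small $c_1$, Lemma A.3 gives a bump field $V_1$ with

$$
\mathbb E\Phi(DV_1(0))=\mathcal M\Phi\qquad(\deg\Phi\le N).\tag{8}
$$

With $R,R'$ from Lemma A.2, define two priors:

$$
\begin{aligned}
\text{prior 0:}\quad&h(x)=R'\big(x+tb\,V_0(x/b)\big),&&\Lambda=R'\Theta'R'^\top,\\
\text{prior 1:}\quad&h(x)=RT_*\big(x+tb\,V_1(x/b)\big),&&\Lambda=R\Theta R^\top.
\end{aligned}
$$

The perturbations have Lipschitz constant $O(t)$, and their Jacobians have $C^\alpha$ norm $O(tb^{-\alpha})=O(c_2)$. Every realization therefore satisfies (A1)–(A4).

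**Step 4: The data laws are close.** For each observation, replace $h$ by its linearization at the starting point. Since $\|D^2h\|_\infty\lesssim t/b\le c_2$, Lemma A.1(ii) shows that this changes either sample law by $O(c_2\sqrt{n\Delta})=O(c_2)$ in total variation. Given the field and $x_0=x$, the density of $w$ is now as follows.

| | Regime 1 | Regime 2 |
|---|---|---|
| Prior 0 | $q_I(I+tDV_0(x/b))$ | $q_{\Theta'}(I+tDV_0(x/b))$ |
| Prior 1 | $q_I(T_*(I+tDV_1(x/b)))$ | $q_\Theta(T_*(I+tDV_1(x/b)))$ |

Condition on all $2n$ starting points. Join two points if their distance is at most $6b$, and call the connected components clusters. Under either prior, the increments in different clusters are independent.

The probability that some cluster has more than $r_0$ points is $O_{r_0}(n(nb^d)^{r_0})$. Because $d>4\alpha$, the quantity $nb^d$ is a negative power of $n$. We can therefore fix $r_0$ so that this probability tends to zero. The expected number of clusters with at least two points is $O(n^2b^d)$.

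For $\Sigma\in\{I,\Theta\}$ and a large constant $C_0$, put

$$
\mathcal E(w)=(1+|w|)^{C_0}e^{C_0t|w|^2}q_\Sigma(I)(w).
$$

When $(H,\Sigma')$ is within $O(t)$ of $(I,\Sigma)$, the parameter derivatives of $q_{\Sigma'}(H)$ up to order $N+1$ are $O(\mathcal E)$. Also $q_{\Sigma'}(H)\gtrsim e^{-C_0t|w|^2}q_\Sigma(I)$. Since $\mathsf H^2(p,q)\le\int(p-q)^2/q$, two mixtures of such densities that differ by $O(\eta\mathcal E)$ have $\mathsf H^2=O(\eta^2)$. The same holds for mixtures of products of at most $r_0$ such densities, with the product envelope.

*Singletons.* Let $\Phi(G)=q_\Sigma(T_*(I+tG))(w)$. By stationarity, the density under prior 1 is $\mathbb E\Phi(DV_1(0))$. By (5), the density under prior 0 is $\mathcal M\Phi$. By (8), these functionals agree on the degree-$N$ Taylor polynomial of $\Phi$. The remainder has $C^2$ norm $O(t^{N+1}\mathcal E)$ on any fixed ball. Thus (7) gives $\mathsf H^2\lesssim t^{2N+2}$.

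*Clusters of size $2$ to $r_0$.* Expand the product density about the product of the densities $q_\Sigma(I)$. The terms linear in $DV_0$ or $DV_1$ have mean zero. Both $T_*-I$ and $\Theta'-\Theta$ are $O(t^2)$. The two mixtures therefore differ by $O(t^2)$ times the product envelope, so $\mathsf H^2\lesssim t^4$.

Summing over clusters and averaging over starting points bounds the total variation between the original data laws by

$$
O(c_2)+o(1)+O\big((nt^{2N+2}+n^2b^dt^4)^{1/2}\big).
$$

Here $nt^{2N+2}\to0$ and $n^2b^dt^4=c_2^4$. For small $c_2$, the bound is below $1/2$.

**Step 5: The targets are far apart.** In the loss $\ell$, maps under prior 0 are within $O(tb)$ of $R'$. Maps under prior 1 are within $O(tb+\tau^2)$ of $R$. Since $\alpha\ge1$ and $b\le n^{-1/(2\alpha+d)}$, both errors are $O(\varepsilon_n)$. By Lemma A.2, the two supports are at distance at least

$$
c\rho_n/\delta-O(\varepsilon_n)
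$$

for some constant $c>0$. If $\rho_n/\delta$ exceeds a large multiple of $\varepsilon_n$, Le Cam's bound gives the result. Otherwise part (a) does. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

**Step 0: Accuracy of the fitted moments.** By (2), $\mathbb EZ_i$ has a density $\mu^\Delta=\mu+O(n^{-1/2})$, uniformly on $U$. Also $\mathbb E|P_jZ_i(x)|^p\lesssim2^{jd(p-1)}$ for each fixed $p\ge2$. For $j\le J$, Rosenthal's inequality gives

$$
\mathbb E|P_j(\bar Z-\mu^\Delta)(x)|^p\lesssim(2^{jd}/n)^{p/2}.\tag{9}
$$

The projections are uniformly bounded on $L^\infty$, and $\|(I-P_j)v\|_\infty\lesssim2^{-j\alpha}\|v\|_{C^\alpha}$. With $P_{-1}=0$, we also have

$$
\|v\|_-^2\lesssim\sum_{j\ge0}4^{-j}\|(P_j-P_{j-1})v\|_2^2.\tag{10}
$$

To see this, extend a test function $v'\in H^1(U)$ to $\mathbb R^d$ and split it at frequency $2^j$. Since $P_j$ reproduces affine functions,

$$
\|(I-P_j)v'\|_2^2\lesssim\int\min\{1,2^{-4j}|\xi|^4\}\,|\widehat{v'}(\xi)|^2\,d\xi.
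$$

Summing with weights $4^j$ gives $O(\|v'\|_{H^1}^2)$, and (10) follows by duality.

By (9), (10) and Minkowski's inequality, every fixed moment norm of $\|\hat\mu-\mu\|_-$ is at most a constant times

$$
\Big(\frac1n\sum_{j\le J}2^{j(d-2)}\Big)^{1/2}+2^{-J(\alpha+1)}\lesssim\varepsilon_n.
$$

Likewise, every fixed moment norm of $\|\hat\mu-\mu\|_8$ is $O(r_n)$. The definition of Stage 1 now gives

$$
\|\zeta\|_-\le\Xi\varepsilon_n,\qquad
\|\zeta\|_8\le\Xi r_n,\qquad
\|\zeta\|_{C^\alpha}\lesssim1,\tag{11}
$$

where the random variable $\Xi$ has bounded moments of every order.

**Step 1: Recovery up to a rigid motion.** Let $\varphi=h\circ\tilde h^{-1}$. For $x_*\in[-1,1]^d$, let $B$ be the ball of radius $1/M$ about $\tilde h(x_*)$. Then $\tilde h^{-1}(B)\subset U$. Use a translate of one fixed weight $\chi$ on each such ball. On $B$, put

$$
E=\tfrac12(D\varphi^\top D\varphi-I)
=\tfrac12\big[(D\tilde h)^{-\top}(a_1^{-1}-\tilde a_1^{-1})(D\tilde h)^{-1}\big]\circ\tilde h^{-1}.
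$$

Both $\mu$ and $\tilde\mu$ take values in a fixed compact convex set on which $a_e^{\pm1}$ are smooth functions of $\mu$. So $E\circ\tilde h$ is linear in $\zeta$, with Lipschitz coefficients, up to an error $O(|\zeta|^2)$. The change of variables is bi-Lipschitz with Lipschitz Jacobian. Hence

$$
\|E\|_8\lesssim\|\zeta\|_8,\qquad
\|E\|_{H^{-1}(B)}\lesssim\eta:=\|\zeta\|_-+\|\zeta\|_8^2.
$$

Geometric rigidity [21, 22] states that, for $1<p<\infty$ and $v\in W^{1,p}(B;\mathbb R^d)$,

$$
\min_{Q\in SO(d)}\|Dv-Q\|_p\lesssim\|\operatorname{dist}(Dv,SO(d))\|_p.
$$

The determinant of $D\varphi$ has constant sign. Reflecting if necessary, we find that $D\varphi$ is within $O(\|E\|_8)$ in $L^8$ of a constant orthogonal matrix. The same is then true for a polar factor $R^\top$ of $\overline{D\varphi}$, since this is a nearest orthogonal matrix to $\overline{D\varphi}$.

Write $R\varphi=\mathrm{id}+u$ and $G=Du$. Then $\overline G$ is symmetric, $\|G\|_8\lesssim\|\zeta\|_8$, and $\operatorname{sym}G=E-\frac12G^\top G$. Lemma A.4 gives

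$$
G=\mathcal K(E-\tfrac12G^\top G),\qquad\|u-\overline u\|_2\lesssim\eta.\tag{12}
$$

Take $x_*$ on a fixed fine grid, so that the balls cover $\tilde h(U_0)$ and neighbouring balls share a ball of fixed radius. By (12), the rigid motions that approximate $\varphi$ on neighbouring balls differ by $O(\eta)$. From now on, let $B,R,G$ correspond to $x_*=0$. Chaining across the grid gives

$$
\inf_c\|\tilde h-Rh-c\|_{L^2(U_0)}\lesssim\eta.\tag{13}
$$

Since $\alpha\ge1$, we have $r_n^2\le2^{-J(\alpha+1)}\lesssim\varepsilon_n$. Thus $\mathbb E\eta^2\lesssim\varepsilon_n^2$.

**Step 2: The expansion (1).** Let $A=[D\tilde h\,a_2\,D\tilde h^\top]\circ\tilde h^{-1}$. The matrix $(I+G)A(I+G)^\top$ is constant and equals $\Gamma$, so

$$
\Gamma=\overline{(I+G)A(I+G)^\top}.\tag{14}
$$

Taylor expansion in $\zeta$, evaluated at $\tilde h^{-1}$, gives

$$
E=E_1+E_2+E_3+O(|\zeta|^4),\qquad
A=\tilde\Lambda+A_1+A_2+A_3+O(|\zeta|^4).
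$$

Here $E_m$ and $A_m$ are homogeneous of degree $m$, with known bounded coefficients. Define recursively

$$
G_m=\mathcal K\Big(E_m-\tfrac12\sum_{i=1}^{m-1}G_i^\top G_{m-i}\Big),\qquad m=1,2,3.
$$

Hölder's inequality and (12) give, by induction,

$$
\|G_m\|_{8/m}\lesssim\|\zeta\|_8^m,\qquad
\Big\|G-\sum_{i\le m}G_i\Big\|_{8/(m+1)}\lesssim\|\zeta\|_8^{m+1}.
$$

Substitute into (14) and collect the terms of degree at most three. Since $\zeta$ is bounded, the remaining terms are $O(\|\zeta\|_8^4)$. This proves (1). The symmetrized forms satisfy

$$
|L_1(v)|\lesssim\|v\|_2,\qquad
|L_2(v_1,v_2)|\lesssim\|v_1\|_2\|v_2\|_2,\qquad
|L_3(v_1,v_2,v_3)|\lesssim\|v_1\|_4\|v_2\|_4\|v_3\|_2.\tag{15}
$$

Indeed, $\mathcal K$ acts on a product of all the arguments only in $\overline{G_m}\tilde\Lambda$ and its transpose. There it can be removed, because $\overline{\mathcal KS}=\overline S$. Every other occurrence acts on $L^4$, $L^2$ or $L^{4/3}$.

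**Step 3: Estimating the expansion.** Condition on Stage 1 and consider one entry of $\Gamma$. Choose $J'$ with $2^{-J'\alpha}\le n^{-1/2}$. On the second half of the sample, put $Y_i=P_{J'}Z_i-\tilde\mu$. These functions are i.i.d., with mean $\zeta'=\zeta+O(n^{-1/2})$ uniformly, and

$$
\operatorname{Var}\langle Y_i,v\rangle\lesssim\|v\|_2^2.
$$

Replacing $\zeta$ by $\zeta'$ in the three forms costs $O(n^{-1/2})$.

For an $m$-linear form $L$, average $L(Y_{i_1},\dots,Y_{i_m})$ over distinct indices. This U-statistic has mean $L(\zeta',\dots,\zeta')$. By Hoeffding's decomposition and the covariance bound, its variance is at most a constant times

$$
\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}n^{-|S|}\|L_S\|_{\mathrm{HS}}^2.\tag{16}
$$

Here $L_S$ has the arguments outside $S$ fixed at $\zeta'$, and HS denotes the Hilbert–Schmidt norm.

Put

$$
k_3=n^{2d/(4\alpha+d)},\qquad k_1=\min\{n,k_3\},\qquad k_2=\sqrt{k_1k_3},\qquad k_0=1.
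$$

For $i=1,2,3$, let $P^{(i)}$ be the first projection $P_j$ with $2^{jd}\ge k_i$. Put $P^{(0)}=0$, $P^{(4)}=I$ and $Q_i=P^{(i)}-P^{(i-1)}$. Since $k_3^{-\alpha/d}\ge n^{-1/2}$,

$$
\|Q_i\zeta'\|_\infty\lesssim k_{i-1}^{-\alpha/d}.
$$

Insert $I=Q_1+\dots+Q_4$ into every argument of the forms, and truncate as follows.

- Keep all of $L_1$.
- In $L_2$, discard only the term with two factors $Q_4$.
- In $L_3$, sort the three indices as $i\le j\le l$. Keep the term exactly when $(i,j)$ is $(1,1)$, $(1,2)$, $(1,3)$ or $(2,2)$.

Let $\hat\Gamma$ be $\tilde\Lambda$ plus the U-statistics of the retained terms.

*Bias.* A discarded term either has two factors $Q_4$, or is cubic with $i\ge2$ and $j\ge3$. By (15), its value at $\zeta'$ is at most a constant times

$$
k_3^{-2\alpha/d}+(k_1k_2^2)^{-\alpha/d}\le2k_3^{-2\alpha/d}\le2\rho_n.
$$

The first inequality uses $k_1^2\ge k_3$.

*Variance.* For $i\le3$, let $\mathcal G_i$ be a standard Gaussian vector in the range of $Q_i$. Its pointwise variance is $O(k_i)$, so $\mathbb E\|\mathcal G_i\|_4^2\lesssim k_i$. With an independent copy $\mathcal G_j'$, a retained cubic term has squared HS norm at most

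$$
\mathbb E\sup_{\|v\|_2\le1}|L_3(\mathcal G_i,\mathcal G_j',v)|^2\lesssim k_ik_j\le nk_3.
$$

If exactly two arguments of a retained quadratic or cubic term are free, one of them has index at most $3$. The same argument bounds the squared HS norm by $O(k_3)$. With one free argument, the bound is $O(1)$. By (16), the variance is

$$
O(n^{-1}+k_3n^{-2})=O(\rho_n^2).
$$

Finally, (11) bounds the mean square of the remainder in (1) by $O(r_n^8)=O(\rho_n^2)$. Therefore

$$
\mathbb E|\hat\Gamma-\Gamma|^2\lesssim\rho_n^2.\tag{17}
$$

**Step 4: Conclusion.** By Davis–Kahan, some signed permutation $\Pi$ satisfies

$$
|\hat R-R\Pi|\lesssim\min\{1,|\hat\Gamma-\Gamma|/\delta\}.
$$

Each component of $h$ has variance bounded below on $U_0$, because its gradient is Lipschitz and has norm at least $1/M$. Standardization therefore increases $L^2$ errors by at most a constant factor. Combining (13) and (17) gives

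$$
\mathbb E\,\ell(\hat R^\top\tilde h,h)^2\lesssim\varepsilon_n^2+\min\{1,\rho_n^2/\delta^2\},
$$

which proves Theorem 3.3.

The consistency criterion in Corollary 3.4 follows because $\varepsilon_n\to0$. By (17) and Weyl's inequality, the eigenvalues of $\hat\Gamma$ estimate the sorted ratios within $O(\rho_n)$. Conversely, the two models in Step 1 of Appendix A.2 have values of $\operatorname{tr}\Lambda$ that differ by order $n^{-1/2}$. When $d>4\alpha$, equation (4) shows that the two priors in Appendix A.3 have traces differing by order $n^{-4\alpha/(4\alpha+d)}$. Le Cam's bound, applied to the trace, gives the matching lower bound. ∎
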